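# Short Proofs for Catalog Segmentation

Claude

*Autonomous unpublished manuscript*

Kleinberg, Papadimitriou, and Raghavan proved that greedy maximization of a monotone submodular function minus a fixed cost per element earns a fraction $(\sqrt{1+\mu}-1)^2/(1+\mu)$ of the optimal profit, where $\mu$ is the profit-to-cost ratio of the optimum. We prove a stronger bound in a few lines, by inspecting the algorithm at a single moment of its run. Averaging over that moment recovers the known tight bound. We also give a short proof of their approximation scheme for dense instances of CATALOG SEGMENTATION, for any number of catalogs.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Greedy algorithms, market segmentation, sampling, submodular functions

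## 1. INTRODUCTION

A retailer stocks a set $U$ of $d$ items and knows the subset $L_i\subseteq U$ that each of its $n$ customers likes. It can print several *catalogs*, each listing $r$ items, and mail every customer the one that suits that customer best. A collection $S$ of catalogs then has value

$$g(S)=\sum_{i=1}^n\max_{X\in S}|L_i\cap X|,$$

with $g(\emptyset)=0$. Which catalogs should it print? Kleinberg, Papadimitriou, and Raghavan [2004], henceforth KPR, studied two forms of this question.

CATALOG SEGMENTATION: Given $k$, choose at most $k$ catalogs of maximum value.

VARIABLE CATALOG SEGMENTATION: Given a cost $\gamma>0$ per catalog, choose $S$ to maximize the *profit* $g(S)-\gamma|S|$.

For the second problem they analyzed the greedy algorithm, for every monotone submodular $g$, addressing a question of Berman, Hodgson, and Krass [1995]. This result, their Theorem 2.4, has the most involved proof in their paper, and we take it as the main theorem. We also reprove their result on the first problem, the approximation scheme for dense instances (their Theorem 2.2).

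### Earlier Analyses

The proof of KPR's Theorem 2.4 introduces five auxiliary parameters. It distinguishes three cases, according to the size of the greedy solution and the gain at a certain intermediate step.

Feige, Immorlica, Mirrokni, and Nazerzadeh [2009] and Jin et al. [2021] later obtained tight logarithmic guarantees, allowing unequal costs. Zhu, Basu, and Pavan [2024] extended the latter to approximate steps and weakly submodular functions. These analyses accumulate the progress of the algorithm over its run. That of Zhu et al., for example, proves a product bound by induction and then treats three cases.

The work closest to our proof concerns different algorithms. Nikolakaki, Ene, and Terzi [2020] and Kazemi, Minaee, Feldman, and Karbasi [2020] inflate all costs by a factor before deciding which elements to accept. Kazemi et al. tune this factor to the profit-to-cost ratio, which they guess by running parallel copies. Inequalities (1) and (2) below, and the way we combine them, appear in these analyses of scaled costs, and (2) goes back to Nemhauser, Wolsey, and Fisher [1978].

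What we add is the observation that the *unmodified* greedy algorithm passes through a set satisfying both inequalities for every factor, and loses no profit afterwards. The factor can therefore be chosen in the analysis.

### Overview of the Results

In Section 2.1 we prove the main theorem, with the denominator $1+\mu$ improved to $\mu$. The proof has one parameter and uses submodularity once. It needs no cases, recurrence, or integration. In Section 2.2 we show that one further identity yields the tight bound, even with unequal costs and approximate steps.

Section 3 treats dense instances. KPR give their analysis for $k=2$: they discard a segment of small value, discard items of low degree, and compare the remaining items rank by rank. We replace these steps by a single averaging argument that works for all $k$. Section 4 records the standard short argument for their general greedy scheme.

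The only result we use without proof is Hoeffding's inequality, in Section 3.

## 2. THE VARIABLE SEGMENTATION PROBLEM

Let $g$ be a function on the subsets of a finite set $V$, with $g(\emptyset)=0$. The *gain* of $x\notin A$ is $g(x\mid A)=g(A\cup\{x\})-g(A)$. We assume that $g$ is *monotone* (gains are non-negative) and *submodular* (the gain of an element does not increase as $A$ grows). The catalog function has both properties: a new catalog gains from each customer the amount, if any, by which it beats that customer's current best.

### 2.1 One Threshold

Scale $g$ so that $\gamma=1$, and write $g'(A)=g(A)-|A|$.

GREEDY ALGORITHM: Start from the empty set. While some element has gain at least $1$, add an element of largest gain. Call the final set $S$.

KPR's description of the algorithm leaves the word "largest" implicit. Their proof uses it, and it is necessary. To see this, let $V$ consist of a set of $N\ge2$ points and its $N$ singletons, and let $g$ count the points covered. Taking the singletons one by one earns nothing, while the optimal profit is $N-1$.

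Let $T$ be a smallest set maximizing $g'$. If $T$ is empty then $S$ is optimal, since no step lowers the profit. So assume $T\neq\emptyset$, and put $\mu=g'(T)/|T|>0$.

THEOREM 2.1. *The greedy algorithm satisfies*

$$\frac{g'(S)}{g'(T)}\ \ge\ \frac{(\sqrt{1+\mu}-1)^2}{\mu}\ >\ \frac{(\sqrt{1+\mu}-1)^2}{1+\mu}.$$

PROOF. Put $t=\sqrt{1+\mu}>1$, so that $g(T)=t^2|T|$. Let $A$ be the set held by the algorithm at the first moment when no element has gain $t$ or more. Each element of $A$ gained at least $t$ when it was added, so

$$g(A)\ge t|A|. \tag{1}$$

Every other element now has gain below $t$, so by monotonicity and submodularity,

$$g(T)\le g(A\cup T)\le g(A)+\sum_{x\in T\setminus A}g(x\mid A)\le g(A)+t|T|. \tag{2}$$

Later steps do not lower the profit. Using (1) and then (2), we get

$$g'(S)\ \ge\ g(A)-|A|\ \ge\ \Bigl(1-\frac1t\Bigr)g(A)\ \ge\ \Bigl(1-\frac1t\Bigr)(t^2-t)|T|\ =\ (t-1)^2|T|.$$

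Divide by $g'(T)=\mu|T|$. ■

For fixed $r$ there are polynomially many catalogs, so this guarantee for VARIABLE CATALOG SEGMENTATION is achieved in polynomial time.

### 2.2 All Thresholds

The proof of the main theorem is complete. We now show that the same argument, applied to all $t$ at once, gives the stronger results in the later literature.

Give each element a cost $w(x)>0$, and write $w(A)=\sum_{x\in A}w(x)$. The *rate* of $x$ at $A$ is $g(x\mid A)/w(x)$. Fix $c\ge1$.

APPROXIMATE GREEDY ALGORITHM: Start from the empty set. While elements remain, propose one whose rate is at least $1/c$ times the largest. Add it if its rate is at least $1$, and otherwise stop. Call the final set $S$.

Let $\Pi(p)=\max_{X\subseteq V}\,[g(X)-p\,w(X)]\ge0$ be the optimal profit when all costs are multiplied by $p$.

THEOREM 2.2. *The approximate greedy algorithm satisfies*

$$g(S)-w(S)\ \ge\ \int_1^\infty \Pi(ct)\,\frac{dt}{t^2}.$$

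*In particular, for any set $X$ such that $G=g(X)$ and $W=c\,w(X)$ satisfy $G\ge W>0$,*

$$g(S)-w(S)\ \ge\ G-W-W\ln(G/W).$$

PROOF. For $t\ge1$, let $A_t$ be the set held when an element of rate below $t$ is first proposed. If this never happens, let $A_t=S=V$. Every element outside $A_t$ has rate below $ct$ at $A_t$. As in (2), it follows that $g(X)\le g(A_t)+ct\,w(X)$ for every $X$. In other words, $g(A_t)\ge\Pi(ct)$.

Suppose the $i$th element added has gain $\delta_i$ and rate $\rho_i\ge1$. Its contribution to the profit is

$$\delta_i-\frac{\delta_i}{\rho_i}=\int_1^{\rho_i}\delta_i\,\frac{dt}{t^2}.$$

All elements of $A_t$ were added at rate at least $t$, so summing over $i$ gives

$$g(S)-w(S)=\int_1^\infty\Bigl(\sum_{i:\,\rho_i\ge t}\delta_i\Bigr)\frac{dt}{t^2}\ \ge\ \int_1^\infty g(A_t)\,\frac{dt}{t^2}\ \ge\ \int_1^\infty\Pi(ct)\,\frac{dt}{t^2}.$$

For the second claim, use $\Pi(ct)\ge G-tW$ on $[1,G/W]$ and $\Pi(ct)\ge0$ beyond it. ■

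With $c=1$, the second claim is the tight bound of Jin et al. [2021]. In the setting of Theorem 2.1 it gives the ratio $1-\ln(1+\mu)/\mu$. Accounting for profit per unit of value gained, and integrating, is in the spirit of the rate-based analysis of Feige et al. [2009]. The case $c>1$ supplies an extension to approximate steps, which KPR mention without giving details.

## 3. DENSE INSTANCES

We return to the problem with $k\ge2$ catalogs, and suppose that every customer likes at least $\epsilon d$ items. Given $\delta\in(0,1)$, put

$$s=\left\lceil\frac{2(k+1)\ln(n+d)}{(\epsilon\delta)^2}\right\rceil .$$

The following algorithm is that of KPR. It uses exhaustive sampling, as in Arora, Karger, and Karpinski [1995]. Alon and Sudakov [1999] give a related scheme for HYPERCUBE SEGMENTATION.

SAMPLING ALGORITHM: Draw $s$ customers independently and uniformly. For each of the $k^s$ ways to label the draws with $1,\dots,k$, form $k$ catalogs, the $j$th consisting of $r$ items most popular among the draws labeled $j$. Return the $k$-tuple of greatest value on the whole population.

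We use the inequality of Hoeffding [1963]: the average of $s$ independent random variables with values in $[0,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-2s\eta^2}$.

There are too many tuples of catalogs for a union bound. However, once we fix which catalog each customer receives, it suffices to control tuples of *single items*. This is an instance of the standard fact that a uniform error bound survives averaging.

THEOREM 3.1. *With probability at least $1-2/(n+d)$, the sampling algorithm returns $k$ catalogs whose value is at least $1-\delta$ times the optimum. For fixed $\epsilon$ and $\delta$, it runs in time $(n+d)^{O(k\log k)}$.*

PROOF. Fix an optimal tuple $A=(A_1,\dots,A_k)$, of value $\mathrm{OPT}$, in which customer $i$ receives $A_{j(i)}$. A single uniformly random catalog has expected value at least $\epsilon rn$, so $\mathrm{OPT}\ge\epsilon rn$.

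For $x=(x_1,\dots,x_k)\in U^k$, let $F(x)$ be the fraction of customers $i$ who like $x_{j(i)}$, and let $\hat F(x)$ be the same fraction among the draws. Put $\eta=\epsilon\delta/2$. By Hoeffding's inequality, $|F(x)-\hat F(x)|\le\eta$ for all $x\in U^k$, except with probability at most $2d^ke^{-2s\eta^2}\le2/(n+d)$. Assume that this bound holds.

Extend $F$ and $\hat F$ to a tuple $X$ of catalogs by averaging over $x\in X_1\times\dots\times X_k$. Then $|F(X)-\hat F(X)|\le\eta$ as well. Explicitly,

$$F(X)=\frac1n\sum_{i=1}^n\frac{|L_i\cap X_{j(i)}|}{r},$$

and $\hat F(X)$ is the corresponding average over the draws.

One of the labelings gives each drawn customer $i$ the label $j(i)$. The tuple $B$ formed from this labeling maximizes $\hat F$ over all tuples of catalogs, so

$$F(B)\ \ge\ \hat F(B)-\eta\ \ge\ \hat F(A)-\eta\ \ge\ F(A)-2\eta .$$

The value of $B$ is therefore at least $rnF(B)\ge\mathrm{OPT}-\delta\epsilon rn\ge(1-\delta)\mathrm{OPT}$, and the output is at least as good.

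Each labeling takes time $O((s+kn)d)$, for a total of $(n+d)^{O(k\log k/(\epsilon\delta)^2)}$. ■

KPR write the running time as $O((n+d)^{O(k\log k)}/(\epsilon\delta))$. The constant in their exponent also depends on $\epsilon$ and $\delta$, through the sample size, and we read their statement accordingly. Otherwise one could discard the customers who like nothing, take $\epsilon=1/d$ and $\delta=1/(2rn)$, and solve the NP-hard two-catalog problem exactly in randomized polynomial time.

## 4. META-SUBMODULAR FUNCTIONS

Inequality (2) also gives KPR's general greedy theorem, their Theorem 4.3. Here we claim no novelty: the proof is the textbook form of the argument of Nemhauser et al. [1978], started after the first step.

A function $g$ is *meta-submodular* if $g(A)+g(B)\ge g(A\cap B)+g(A\cup B)$ whenever $A\cap B\ne\emptyset$. It is *weakly monotone* if $g(\emptyset)=0$, some singleton has non-negative value, and $g(A)\le g(B)$ whenever $\emptyset\ne A\subseteq B$.

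THEOREM 4.1. *Let $g$ have both properties, and let $c\ge 1$. Starting from $S_0=\emptyset$, form $S_{i+1}$ by adding to $S_i$ an element whose gain is at least $1/c$ times the largest. Then for every set $T$ of size $k$,*

$$g(S_k)\ge\Bigl[1-\Bigl(1-\frac1{ck}\Bigr)^{k-1}\Bigr]g(T).$$

PROOF. If $\emptyset\ne A\subseteq B$ and $x\notin B$, meta-submodularity applied to $A\cup\{x\}$ and $B$ gives $g(x\mid B)\le g(x\mid A)$. Thus the first two inequalities in (2) hold for non-empty $A$, where gains are also non-negative. For $1\le i<k$ they yield

$$g(T)-g(S_i)\le ck\,[g(S_{i+1})-g(S_i)].$$

Equivalently, $g(T)-g(S_{i+1})\le(1-\frac1{ck})[g(T)-g(S_i)]$. Iterate this $k-1$ times and use $g(S_1)\ge0$. ■

## 5. DISCUSSION AND OPEN PROBLEMS

We have not treated KPR's algorithms for HYPERCUBE SEGMENTATION, whose approximation ratios were superseded for fixed $k$ by Alon and Sudakov [1999].

Two algorithmic questions are left open by our proofs. The first, raised by KPR, is whether an approximate greedy step for catalogs can be carried out efficiently when $r$ is unbounded. By Theorem 2.2, a step with constant factor $c$ would give a constant approximation ratio whenever $(1+\mu)/c$ exceeds $1$ by a constant. The second is whether the dense problem has an approximation scheme in which the exponent of $n+d$ is independent of $\delta$, with the dependence on $\delta$ confined to a leading factor.
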